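# Which Notions of Clusterability Make Clustering Easy? – A Classification

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Well-clusterable data is expected to be easy to cluster. This has been confirmed for one notion of clusterability at a time. For Euclidean $k$-means, we settle it at once for all notions that tolerate a small amount of noise.

The deciding quantity is the *slack* of a data set: the number of centers that must be given up before the optimal loss more than doubles. Near every data set with $n$ points and slack $w$, near-optimal clustering takes time $n^{O(w)}$. Near every such data set, it is also as hard as an NP-hard problem on inputs of size $\Omega(w)$. Under a standard complexity assumption, a family of data sets therefore has a noise-tolerant quasi-polynomial approximation scheme if and only if its slack is polylogarithmic. The same condition governs all notions that are monotone in the loss curve. It is a relaxed form of separability, and it forces balanced clusters to be about $\sqrt{k}$ radii apart.

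For the variance ratio, the expected phenomenon runs backwards. At variance ratio $r$, the best polynomial-time approximation factor is $1+(1/e+o(1))r$ as $r\to0$, unless P = NP, while large values of $r$ give no help at all.

## 1. INTRODUCTION

Ackerman and Ben-David [1] compared several measures of how strongly a data set is clustered. They found that the measures disagree, yet that good clusterability repeatedly comes with efficient algorithms. They closed by asking how far this phenomenon extends.

Later work supplied more examples. Surveying them, Ben-David [8] observed that the conditions known to help with many clusters demand unrealistic separation. He noted that this described the available proofs and was not a lower bound, and he asked for a notion that is both realistic and tractable.

We answer these questions for notions that tolerate noise. By noise we mean a movement of the points whose total squared length is a small fraction of the optimal loss. Separability and variance ratio both tolerate such noise. Our main result can be summarized as follows.

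*Up to polylogarithmic factors, separability is the only noise-tolerant reason for near-optimal $k$-means clustering to be easy.*

Earlier lower bounds construct hard instances for one particular notion. Ours starts from an arbitrary data set of large slack and finds hard instances beside it. It therefore applies to notions that have not yet been proposed.

We also resolve the case of the variance ratio, which [1] treated only for two clusters. It is a *small* variance ratio that makes approximation easy, and we determine the optimal first-order constant.

After the definitions and earlier work, we introduce slack and show that small slack makes clustering easy. We then prove the converse. We end by applying the results to the previous notions.

## 2. FRAMEWORK AND DEFINITIONS

A data set $X$ is a multiset of $n$ points in $\mathbf R^m$ with rational coordinates. The loss of a set of centers $A$ is $L(A)=\sum_{x\in X}\mathrm{dist}(x,A)^2$. The loss of a partition is computed using the center of mass of each part.

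Let $OPT_j(X)$ be the least loss with at most $j$ centers, and put $OPT_j=\infty$ for $j\le0$. An *instance* is a pair $(X,k)$ with $OPT_k(X)>0$. We write $OPT$ for $OPT_k(X)$.

An *approximation scheme* finds, for every fixed $\epsilon>0$, a clustering of loss at most $(1+\epsilon)OPT$. It is *quasi-polynomial* if the logarithm of its running time is polylogarithmic in the input length.

**DEFINITION 1 (CLOSENESS).** *An instance $(Y,k)$ is $\delta$-close to $(X,k)$ if $Y$ is obtained by taking $q\ge1$ copies of $X$, appending any number of zero coordinates, and moving the points by total squared distance at most $\delta q\,OPT_k(X)$.*

This is closeness in quadratic Wasserstein distance, measured in units of the root-mean-square cluster radius. It allows a few points to move far. For any set of centers, the movement changes the vector of point-to-center distances by at most $\sqrt{\delta q\,OPT}$ in Euclidean norm. Hence, for all $j\ge1$,

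$$\left|\sqrt{OPT_j(Y)/q}-\sqrt{OPT_j(X)}\right|\le\sqrt{\delta\,OPT_k(X)}.\tag{1}$$

A *notion of clusterability* is a function $\mu$ from instances to the reals, with larger values meaning better clusterability.

**DEFINITION 2 (NOISE TOLERANCE).** *A notion $\mu$ is noise tolerant if for all $s>s'$ there is $\delta>0$ such that every instance $\delta$-close to one with $\mu\ge s$ has $\mu\ge s'$.*

**DEFINITION 3 (MONOTONICITY).** *A notion $\mu$ is monotone if $\mu(Y,k)\ge\mu(X,k)$ whenever*

$$\frac{OPT_j(Y)}{OPT_k(Y)}\ge\frac{OPT_j(X)}{OPT_k(X)}\qquad\text{for all }1\le j<k.$$

## 3. PREVIOUS WORK

### 3.1 Separability

Ostrovsky et al. [20] introduced separability, $S_k=OPT_k/OPT_{k-1}$, for which smaller values are better. Awasthi, Blum and Sheffet [5] gave a polynomial-time approximation scheme when $S_k$ is bounded away from 1. Cohen-Addad and Schwiegelshohn [10] showed that local search also suffices. Approximation schemes exist for fixed $k$ as well [18].

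Our Theorem 1 covers both cases. Its proof borrows the distinction between cheap and expensive clusters from [5]. It also borrows, from Fichtenberger et al. [13], the idea that when few centers can be removed cheaply, most centers of two good solutions pair up. Our main contribution is the converse.

### 3.2 Variance ratio and worst pair ratio

Write $\sigma^2=OPT_1/n$, $W_k=OPT_k/n$ and $B_k=\sigma^2-W_k$ for the total, within-cluster and between-cluster variance. The variance ratio [22] is

$$VR_k=B_k/W_k=OPT_1/OPT_k-1.$$

Both $VR_k$ and $1/S_k$ are monotone, and by (1) both are noise tolerant.

The worst pair ratio divides the smallest between-cluster distance of an optimal clustering by its largest within-cluster distance. When it exceeds 1, single linkage finds that clustering [1].

### 3.3 Approximation and hardness

We use the polynomial-time 10-approximation for $k$-means that follows from Kanungo et al. [17]. Anand et al. [3] recently obtained the factor $3+\ln2+\epsilon$.

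Awasthi et al. [6] proved that some constant factor is NP-hard, using incidence vectors of graph edges. Our hard instances also use incidence vectors. Lifting a coverage instance to remove its local structure appears in [9], and padding with isolated points appears in [7]. For a lower bound under one specific stability notion, see [14].

We cite two hardness results.

**FACT 1 (GAP VERTEX COVER [4, 21]).** *There are constants $D$ and $\gamma\in(0,1)$ for which the following is NP-hard. The input is an integer $\kappa\ge1$ and a graph of maximum degree at most $D$ with between $\kappa$ and $D\kappa$ edges. The task is to distinguish:*

- *YES: some $\kappa$ vertices cover all edges;*
- *NO: any $\lceil(1+\gamma)\kappa\rceil$ vertices cover at most a $1-\gamma$ fraction of the edges.*

**FACT 2 (FEIGE [12]).** *For every $\eta>0$ there is $f\ge2$ for which the following is NP-hard. The input is a set system on a ground set $U$, with each element in exactly $f$ sets, and an integer $\kappa\le|U|$. The task is to distinguish:*

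- *YES: some $\kappa$ sets cover $U$;*
- *NO: any $\kappa$ sets cover at most a $1-1/e+\eta$ fraction of $U$.*

In Feige's construction the numbers of provers and answers depend only on $\eta$, so each element lies in boundedly many sets. Adding singleton sets, possibly repeated, makes the number exactly $f$.

## 4. SLACK

Separability asks what happens when one center is removed. Our notion asks how many centers can be removed.

**DEFINITION 4 (SLACK).** *The slack of an instance is*

$$w(X,k)=\min\{t\ge1: OPT_{k-t}(X)>2\,OPT_k(X)\}.$$

Thus $1\le w\le k$. The constant 2 is immaterial, as the next two lemmas show. The first is a standard rerouting argument from the analysis of local search.

**LEMMA 1.** *Let $A,A'$ be non-empty sets of centers with $|A|\ge|A'|+s$, where $s\ge1$. For every $0\le t\le s$, some $t$ centers can be removed from $A$ while increasing its loss by at most $\frac ts\left(8L(A')+L(A)\right)$.*

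**PROOF.** For each center of $A'$, mark a nearest center of $A$. Fix $s$ unmarked centers and remove $t$ of them uniformly at random.

A point $x$ loses its center with probability at most $t/s$. In that case it can use the center marked by its nearest center in $A'$. This lies within distance $2\,\mathrm{dist}(x,A')+\mathrm{dist}(x,A)$ of $x$. The loss of $x$ therefore grows by at most $8\,\mathrm{dist}(x,A')^2+\mathrm{dist}(x,A)^2$. Take expectations and sum over $x$. $\square$

**LEMMA 2.** *Let $(X,k)$ have slack $w$.*

*(a) If $1\le t<w$, then $OPT_{k-t}\le\left(1+\frac{17t}{w-1}\right)OPT$.*

*(b) If $OPT_{k-s}\le\rho\,OPT$, then $s<(8\rho+1)w$.*

**PROOF.** Let $A$ be an optimal set of $k$ centers. For (a), apply Lemma 1 with $A'$ optimal for $k-(w-1)$ centers, so that $L(A')\le2\,OPT$.

For (b), we may assume $s\ge w$. Take $A'$ optimal for $k-s$ centers and $t=w$. Then

$$2\,OPT<OPT_{k-w}\le\left(1+(8\rho+1)w/s\right)OPT.\qquad\square$$

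Up to constant factors, slack survives noise and is easy to measure.

**LEMMA 3.** *(a) If $(Y,k)$ is $\frac14$-close to $(X,k)$, then $w(Y,k)\le57\,w(X,k)$.*

*(b) A number $\hat w$ with $w\le\hat w\le1601w$ can be computed in polynomial time.*

**PROOF.** (a) Let $s=w(Y,k)-1$. Applying (1) twice gives

$$OPT_{k-s}(X)\le\left(\tfrac32\sqrt2+\tfrac12\right)^2OPT_k(X)\le7\,OPT_k(X).$$

Now use Lemma 2(b).

(b) Let $ALG_j$ be the loss of the 10-approximation with $j$ centers, with $ALG_0=\infty$. Let $\hat w$ be the least $t$ with $ALG_{k-t}>20\,ALG_k$. Then $OPT_{k-\hat w}>2\,OPT$, so $\hat w\ge w$. Also $OPT_{k-\hat w+1}\le200\,OPT$, and Lemma 2(b) applies. $\square$

Small slack has a geometric meaning. Given centers $A$ and $a\in A$, let $X_a$ be the Voronoi cluster of $a$, and let $n_a=|X_a|$. Let $d_a$ be the distance from $a$ to the nearest other center.

**LEMMA 4.** *Let $|A|=k\ge2$ and $L(A)\le10\,OPT$. Then fewer than $966w$ centers $a\in A$ have $n_ad_a^2<OPT/(32w)$.*

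**PROOF.** Call such centers light. Join every center to a nearest other center. Every subgraph of this graph has at most as many edges as vertices, so the graph is 3-colorable.

Choose a color containing $s$ light centers, where $s$ is at least a third of their number. Remove these $s$ centers, and send each removed cluster to the chosen neighbor of its center, which survives. The resulting loss is at most

$$2L(A)+2s\,\frac{OPT}{32w}\le\left(20+\frac s{16w}\right)OPT.$$

Lemma 2(b) gives $s<161w+s/2$, so $s<322w$. $\square$

## 5. CLUSTERING DATA OF SMALL SLACK

**THEOREM 1.** *There is an algorithm that, given any instance and any $\epsilon\in(0,1]$, finds a clustering of loss at most $(1+\epsilon)OPT$. Its running time is $n^{O(w/\epsilon^3)}$ times a polynomial in the input length.*

Put $\eta=\epsilon/120$ and $\ell=\lceil1/\epsilon\rceil$. Let $F$ be the set of means of all sequences of $\ell$ data points, so $|F|\le n^\ell$. The case $k=1$ is trivial, and we assume $k\ge2$.

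**ALGORITHM 1.** *Repairing an approximate solution*

1. Compute $k$ distinct centers $A$ with $L(A)\le10\,OPT$, and compute $\hat w$.
2. For each $a\in A$, let its *core* be the data points within distance $d_a/5$ of $a$. Let $\hat a$ be the center of mass of the core, or $a$ if the core is empty.
3. For each $p\le800\hat w/\eta^2$, try every way of replacing $p$ of the centers $\hat a$ by at most $p$ points of $F$.
4. Return the best solution found.

We use the following observation of Inaba, Katoh and Imai [16].

**FACT 3.** *For every non-empty $T\subseteq X$, some point of $F$ serves $T$ with loss at most $(1+1/\ell)OPT_1(T)$.*

Indeed, the mean of $\ell$ independent uniform samples from $T$ has exactly this expected loss.

**PROOF OF THEOREM 1.** The running time follows from Lemma 3(b). For correctness, let $C$ be an optimal set of $k$ centers, and let $\tau=OPT/(32w)$. Call $a\in A$ *good* if

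$$n_ad_a^2\ge\tau\qquad\text{and}\qquad\sum_{x\in X_a}\left(\|x-a\|^2+\mathrm{dist}(x,C)^2\right)\le\eta^2\tau.$$

These sums total at most $11\,OPT$. With Lemma 4, the number $b$ of centers that are not good satisfies

$$b\le966w+352w/\eta^2\le400w/\eta^2.$$

Let $a$ be good. Summing the inequality $\mathrm{dist}(a,C)^2\le2\|x-a\|^2+2\,\mathrm{dist}(x,C)^2$ over $X_a$ gives $\mathrm{dist}(a,C)\le2\eta d_a$.

The open balls of radius $d_a/2$ around the centers of $A$ are disjoint. Each of the $k-b$ good balls contains a point of $C$, so at most $b$ of them contain more than one. Call $a$ *matched* if it is good and its ball contains exactly one point $c_a$ of $C$. If $p$ centers are unmatched, then $p\le2b$, and exactly $p$ points of $C$ are not of the form $c_a$.

Fix a matched center $a$. Its core lies in $X_a$ and, by Markov's inequality, misses at most $25\eta^2n_a\le n_a/2$ points of $X_a$. Hence $\|\hat a-a\|^2\le2\eta^2d_a^2$, and so $\|\hat a-c_a\|\le4\eta d_a$.

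We now replace $c_a$ by $\hat a$ for every matched $a$, and consider three kinds of points.

- A point in the core of a matched center $a$ is within $3d_a/10$ of $c_a$, and at least $3d_a/10$ from every other point of $C$. So $c_a$ serves the whole core in the optimal solution. Moving it to $\hat a$ does not increase the loss of the core.
- Any other point $x$ served by some $c_a$ satisfies $\|x-c_a\|\ge d_a/10$. Its loss grows by a factor of at most $(1+40\eta)^2\le1+\epsilon$.
- The remaining points are served by the other $p$ centers of $C$. By Fact 3, these centers can be replaced by points of $F$ at a factor of at most $1+\epsilon$.

Step 3 examines the resulting solution. $\square$

## 6. COMPUTATIONAL COMPLEXITY AT LARGE SLACK

Our families of data sets need not be computable, so we use non-uniform hypotheses.

**(H)** There is $c_0>0$ such that, for all large $N$, circuits deciding 3SAT on $N$ clauses have size at least $2^{N^{c_0}}$.

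**(H+)** There is $c_0>0$ such that, for all large $N$, circuits distinguishing satisfiable 3SAT formulas on $N$ clauses from those that are at most $(1-c_0)$-satisfiable have size at least $2^{c_0N}$.

The second is a non-uniform form of the Gap Exponential Time Hypothesis [11, 19].

**THEOREM 2 (CLASSIFICATION).** *Let $\mathcal C$ be any family of instances whose description length is polynomial in $n$. Under (H), the following are equivalent.*

*(i) For some $\delta>0$, there is a quasi-polynomial approximation scheme for all instances that are $\delta$-close to a member of $\mathcal C$.*

*(ii) The members of $\mathcal C$ have slack $(\log n)^{O(1)}$.*

*For polynomial-time schemes, slack $O(1)$ is sufficient, and under (H+) slack $O(\log n)$ is necessary.*

The theorem rests on an unconditional statement about individual data sets.

**THEOREM 3.** *For every $\delta\in(0,\frac14]$ there are $c>0$ and $\epsilon=\Omega(\delta^2)$ with the following property. Let $(X,k)$ be any instance, of slack $w$. Every gap vertex cover input with $\kappa\le cw$ can be mapped to an instance $(Y,k)$ that is $\delta$-close to $(X,k)$, together with a threshold, such that:*

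- *in the YES case, $(1+\epsilon)OPT_k(Y)$ is below the threshold;*
- *in the NO case, $OPT_k(Y)$ is at least the threshold.*

*The map is computed by a circuit of size polynomial in the description length of $X$.*

The idea is to move a small part of $X$ into a hard configuration that attracts the centers $X$ can spare. The difficulty is that a solution may divide its centers between the two parts in any proportion, and the loss curve of $X$ need not be convex. We therefore need a configuration whose behavior is controlled for a whole range of numbers of centers.

### 6.1 Coverage as explained variance

The *gain* of a non-empty multiset $T$ of vectors is $\|\sum_{h\in T}h\|^2/|T|$. The loss of $T$ as a cluster equals $\sum_{h\in T}\|h\|^2$ minus its gain.

Consider a set system on $U$ in which each element lies in exactly $f\ge2$ sets, and each set has at most $D$ elements. Let $\mathrm{cov}(s)$ be the largest fraction of $U$ covered by at most $\lceil s\rceil$ sets.

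For an integer $M$, we define a multiset $H$ of 0/1 vectors. There is one coordinate $(S,i)$ for each set $S$ and each $i\in[M]$. For every element, lying in sets $S_1,\dots,S_f$, and every $(i_1,\dots,i_f)\in[M]^f$, include the vector with ones exactly at $(S_1,i_1),\dots,(S_f,i_f)$.

Let $N=|H|=|U|M^f$. Let $G_j$ be the largest total gain of at most $j$ disjoint subsets of $H$.

**LEMMA 5.** *(a) If $\kappa$ sets cover $U$, then $H$ has a partition into at most $\kappa M$ parts with total gain at least $N$.*

*(b) Let $\eta\in(0,1)$ and $\theta=\eta/(3f)$. If $j\le\theta^4|U|M^2/(fD)$, then*

$$G_j\le\left(\mathrm{cov}(j/M)+\eta\right)N.$$

**PROOF.** (a) Assign each vector to a coordinate $(S,i)$ at which it equals 1, with $S$ in the cover. Each part $T$ has a common coordinate equal to 1, so its gain is at least $|T|$.

(b) We may assume $j\ge1$. Every part $T$ has gain at most $f|T|$. So the parts with $|T|\le\theta N/j$ contribute at most $f\theta N$ in total.

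Consider a larger part $T$. Let $p_v$ be the fraction of $T$ with a 1 at coordinate $v$. Then $\sum_vp_v=f$, and the gain is $|T|\sum_vp_v^2$. Coordinates with $p_v<\theta$ contribute at most $f\theta$ to $\sum_vp_v^2$.

There are at most $f/\theta$ other coordinates. Any two distinct coordinates both equal 1 on at most $DM^{f-2}$ vectors. By inclusion–exclusion,

$$\sum_{v:\,p_v\ge\theta}p_v\le1+\frac{f^2}{\theta^2}\cdot\frac{DM^{f-2}}{\theta N/j}\le1+f\theta.$$

The gain of $T$ is therefore at most $|T|(\max_vp_v+2f\theta)$.

Choose a maximizing coordinate for each large part. The total gain is at most $3f\theta N=\eta N$ plus the number of vectors that have a 1 at some chosen coordinate.

Let $z_S$ be the fraction of the coordinates $(S,i)$ that were chosen, so $\sum_Sz_S\le j/M$. The fraction of vectors just counted is

$$\frac1{|U|}\sum_{u\in U}\Big(1-\prod_{S\ni u}(1-z_S)\Big).$$

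We finish by pipage rounding [2]. This expression is convex along any line that increases one $z_S$ and decreases another equally. We can therefore make all but one of the $z_S$ integral, keeping their sum, without decreasing it. Rounding the last one up gives the bound $\mathrm{cov}(j/M)$. $\square$

### 6.2 Hard instances near any data set of large slack

**PROOF OF THEOREM 3.** Let $g(t)=OPT_{k-t}(X)/OPT_k(X)-1$. This function is non-negative and non-decreasing. It exceeds 1 for $t\ge w$, and Lemma 2(a) gives $g(t)\le34t/w$ for $t<w$.

With $D,\gamma$ from Fact 1, set

$$\alpha=\frac{\gamma\delta}{16},\qquad i_0=\lceil1/\gamma\rceil,\qquad I=\lceil136i_0/\alpha\rceil,\qquad\xi=\frac\alpha{2I}.$$

Then $\xi=\Theta(\delta^2)$. We will take $\epsilon=\xi/4$.

*Choosing the number of centers.* We want a number $t$ of centers that $X$ can give up cheaply, such that giving up slightly more has a noticeable cost.

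Let $M_1=\lfloor\alpha w/(68i_0\kappa)\rfloor$ and $u=\kappa M_1$. Choose $c$ small enough that $\kappa\le cw$ implies

$$M_1\ge2DI(6/\xi)^4.\tag{2}$$

Then $w/I\le u\le\alpha w/(68i_0)$. Hence $g(i_0u)\le\alpha/2$ and $g(Iu)>1$.

The sequence $g(i_0u),g((i_0+1)u),\dots$ thus passes $\alpha$ within $I$ steps. So there is $i\ge i_0$ with $g(iu)\le\alpha$ and $g((i+1)u)\ge g(iu)+\xi$. Put $M=iM_1$ and $t=\kappa M=iu$. Since $i\ge1/\gamma$,

$$g(t)\le\alpha,\qquad\text{and}\qquad g(j)\ge g(t)+\xi\ \text{ for all }j>(1+\gamma)t.\tag{3}$$

In particular, $t<w\le k$.

*The construction.* Regard the graph as a set system whose elements are its edges, so $f=2$. Form $H$ with the chosen $M$. We have $|U|M^2\ge uM_1\ge wM_1/I$. By (2), Lemma 5(b) applies with $\eta=\xi$ to every $j<w$.

Let $q=\lceil8N/\xi\rceil$. Choose a rational $R$ such that

$$\beta:=\frac{R^2N}{q\,OPT}\in[\delta/4,\delta/2].$$

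Take $q+N$ copies of $X$, and append the coordinates of $H$, set to zero. Fix any $x_0\in X$. Move $N$ of its copies to the positions $(x_0,Rh)$, one for each $h\in H$. This is $Y$.

The total squared movement is $2R^2N\le\delta q\,OPT$, so $(Y,k)$ is $\delta$-close to $(X,k)$. From now on we measure loss in units of $q\,OPT$. Put

$$\Gamma=1+g(t)+\beta<5/4.$$

*The YES case.* Serve the unmoved points with $k-t$ centers that are optimal for $X$. Cluster the moved points by Lemma 5(a). The loss is at most

$$(1+N/q)(1+g(t))+\beta\le\Gamma+\xi/4.$$

*The NO case.* Take optimal centers for $Y$. Assign points to nearest centers, keeping identical points together. Let $j$ be the number of clusters consisting only of moved points.

At most $k-j$ centers serve the unmoved points, which include $q$ full copies of $X$. The loss in the original coordinates is therefore at least $1+g(j)$.

In the new coordinates, the loss is at least $2\beta$ minus the total gain. The $j$ clusters of moved points gain at most $\beta G_j/N$. Every other cluster contains at least $q$ unmoved points. If it also contains $s$ moved points, its gain before normalization is at most $2R^2s^2/q$. Together these clusters gain at most $2\beta N/q\le\xi/8$ in our units. The total loss is thus at least

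$$1+g(j)+\beta\,(2-G_j/N)-\xi/8.\tag{4}$$

We check that (4) is at least $\Gamma+3\xi/4$ for every $j$.

- If $j\ge w$, then $g(j)>1$ and $G_j\le2N$. So (4) exceeds $2-\xi/8$.
- If $(1+\gamma)t<j<w$, then $G_j\le(1+\xi)N$. By (3) and $\beta\le1/8$, (4) is at least $\Gamma+\xi-\xi/8-\xi/8$.
- If $j<w$ and $j\le(1+\gamma)t$, then $G_j\le(1-\gamma+\xi)N\le(1-\gamma/2)N$. Since $\beta\gamma/2\ge2\alpha\ge g(t)+\xi$, (4) is at least $\Gamma+7\xi/8$.

Finally, $(1+\xi/4)(\Gamma+\xi/4)<\Gamma+3\xi/4$. So $\Gamma+3\xi/4$ serves as the threshold.

*Size.* We have $N\le D\kappa M^2\le Dk^2$. We may take $\delta$ and $\gamma$ rational, and then all numbers used have polynomial bit length. The parameters $M,q,R$ and the threshold depend on the graph only through $\kappa$ and its number of edges. They can therefore be stored in a table of polynomial size. $\square$

**PROOF OF THEOREM 2.** Lemma 3(a) and Theorem 1 show that (ii) implies (i) with $\delta=1/4$. They also show that bounded slack gives polynomial time.

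Assume (i), without loss of generality with $\delta\le1/4$. Let $(X,k)\in\mathcal C$ have slack $w$. By Fact 1, formulas with $w^{\Omega(1)}$ clauses reduce to gap vertex cover with $\kappa\le cw$. Compose this reduction with Theorem 3, run the scheme with accuracy $\epsilon$, and compare the loss with the threshold.

This decides 3SAT on $w^{\Omega(1)}$ clauses by a circuit of size $2^{(\log n)^{O(1)}}$. By (H), $w=(\log n)^{O(1)}$.

The reduction of [21] from gap 3SAT to gap vertex cover has linear size. A polynomial-time scheme therefore gives circuits of size $n^{O(1)}$ for gap 3SAT on $\Omega(w)$ clauses. By (H+), $w=O(\log n)$. $\square$

### 6.3 Monotone notions

For monotone notions no noise is needed, and the conclusion is stronger. Accepting one data set of slack $w$ forces the notion to accept a padded copy of *every* instance with $O(w)$ points.

**THEOREM 4.** *Let $\mu$ be monotone, and let $(X,k)$ have slack $w$. Let $(Z,k')$ be any instance with $17|Z|<w$. One can add $k-k'$ points to $Z$ to obtain $Y$ with*

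$$\mu(Y,k)\ge\mu(X,k)\qquad\text{and}\qquad OPT_k(Y)=OPT_{k'}(Z).$$

*Every $k$-clustering of $Y$ yields a clustering of $Z$, with at most $k'$ clusters, of no greater loss.*

**PROOF.** Note that $k'<|Z|<k$. Place the new points at distance at least $\Lambda$ from each other and from $Z$, where

$$\Lambda^2/2\ge OPT_1(Z)\cdot OPT_1(X)/OPT_k(X).$$

A clustering that fails to isolate all new points has loss at least $\Lambda^2/2\ge OPT_1(Z)$. This proves the last assertion and the equality of the optima. It also gives

$$OPT_{k-t}(Y)\ge\min\{OPT_{k'-t}(Z),\ \Lambda^2/2\}.$$

Adding a center at the worst-served point of $Z$ multiplies the loss by at most $1-1/|Z|$. So for $1\le t<k'$, Lemma 2(a) gives

$$\frac{OPT_{k'-t}(Z)}{OPT_{k'}(Z)}\ge1+\frac t{|Z|}\ge1+\frac{17t}{w-1}\ge\frac{OPT_{k-t}(X)}{OPT_k(X)}.$$

For $t\ge k'$ the left side is infinite. Moreover, $\Lambda^2/(2\,OPT_{k'}(Z))$ is at least the right side for every $t<k$. Monotonicity now applies. $\square$

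**COROLLARY 1.** *Assume (H), and let $\mu$ be noise tolerant or monotone. Suppose the instances with $\mu\ge s'$ have a quasi-polynomial approximation scheme. Then for each $s>s'$, the instances of polynomial description length with $\mu\ge s$ have slack $(\log n)^{O(1)}$.*

**PROOF.** For noise-tolerant $\mu$, apply Theorem 2. For monotone $\mu$, repeat its proof, replacing Fact 1 and Theorem 3 by the hardness of approximating $k$-means [6] and Theorem 4. $\square$

## 7. COMPARISONS WITH THE PREVIOUS NOTIONS

### 7.1 Slack versus separability

Lemma 2(a) with $t=1$ gives $w\le1+17S_k/(1-S_k)$. So good separability implies small slack.

Conversely, $S_kS_{k-1}\cdots S_{k-w+1}<1/2$, where $S_1=0$. Hence some $j$ with $k-w<j\le k$ has $S_j<2^{-1/w}$. Every tractable notion covered by Corollary 1 therefore implies

$$S_j\le1-1/(\log n)^{O(1)}$$

for some $j$ within polylogarithmic distance of $k$.

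By Lemma 4, such a notion also forces all but polylogarithmically many optimal clusters to satisfy

$$d_a^2\ge\frac n{n_a}\cdot\frac{W_k}{(\log n)^{O(1)}}.$$

For clusters of size $O(n/k)$, this is a separation of $\sqrt k/(\log n)^{O(1)}$ root-mean-square radii. Thus wide separation, of the kind criticized in [8], is unavoidable for approximation schemes under these notions.

### 7.2 Slack versus worst pair ratio

Fix $\Lambda\ge3$, and let $X=\{\Lambda i,\Lambda i+1:1\le i\le k\}$. All distances are at least 1, so a cluster $T$ has loss at least $(|T|-1)/2$. The $k$ pairs are therefore optimal, with loss $k/2$, and the worst pair ratio is at least $\Lambda-1$.

Merging two adjacent pairs costs only $\Lambda^2$. Hence $w>\lfloor k/(2\Lambda^2)\rfloor$. Under (H), no constant worst pair ratio, however large, yields an approximation scheme that survives a fixed positive amount of noise.

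### 7.3 Variance ratio

Add one sufficiently distant point to any instance, and increase $k$ by one. The problem is unchanged, while the variance ratio becomes as large as we like. A large variance ratio therefore gives no help. A small one does.

**THEOREM 5.** *For every fixed $\epsilon\in(0,1)$, a polynomial-time algorithm finds a clustering of loss at most*

$$\left(1+\epsilon+(1/e+\epsilon)VR_k\right)OPT.$$

*Its between-cluster variance is at least $(1-1/e)B_k-\epsilon\sigma^2$.*

This is the standard greedy argument, applied to $k$-means by Hsu and Telgarsky [15]. For small $\epsilon$, it improves on the factor of [3] whenever $VR_k\le7.3$.

**PROOF.** By Fact 3, some $C\subseteq F$ with $|C|\le k$ has $L(C)\le(1+\epsilon)OPT$. If $k<1/\epsilon$, we find such a set by enumeration.

Otherwise, start with the center of mass of $X$, and greedily add $k-1$ points of $F$. For any current set $A$, the improvements offered by the individual points of $C$ sum to at least $L(A)-L(C)$. So each step reduces the loss by at least $(L(A)-L(C))/k$.

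The final loss is at most $\lambda\,OPT_1+(1-\lambda)L(C)$, where $\lambda=(1-1/k)^{k-1}\le1/e+\epsilon$. Substituting $OPT_1=(1+VR_k)OPT$ gives both claims. $\square$

Our contribution is that Euclidean geometry permits nothing better.

**THEOREM 6.** *For every $\zeta\in(0,1/e)$ there is $r_0>0$ such that, for every fixed $r\in(0,r_0]$, it is NP-hard to approximate $k$-means within a factor of $1+(1/e-\zeta)r$. This holds even on instances with $(1-\zeta)r\le VR_k\le r$.*

*It is also NP-hard to approximate $B_k$ or $VR_k$ within any constant factor smaller than $e/(e-1)$.*

**PROOF.** Let $\eta=\zeta/8$, take $f$ from Fact 2, and put $r_0=\min\{\eta,1/f\}$. Choose a rational $s$ such that $V=f+s^2$ satisfies

$$(1+3\eta)/r+2\le V\le(1+3\eta)/r+3.$$

Given a coverage input, form $H$ with $M\ge V/\eta$ and $M\ge f|U|(3f/\eta)^4$. This has polynomial size. Let $k=\kappa M$, so that Lemma 5(b) applies with $j=k$. Give each vector of $H$ a new private coordinate of value $s$, and call the result $Z$.

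The mean $\bar h$ of $H$ has entries at most $1/M$ that sum to $f$. So $\|\bar h\|^2\le f/M\le\eta$. A partition into $j\le k$ parts with gain $G$ in $H$ has between-cluster variance

$$G/N-\|\bar h\|^2+(j-1)s^2/N$$

in $Z$. Since $k/N\le1/M$, this is within $\eta$ of $G/N$. Likewise, $\sigma^2=V-\|\bar h\|^2-s^2/N$ lies in $[V-\eta,V]$.

Lemma 5 now gives:

- $B_k\le1+2\eta$ always;
- $B_k\ge1-\eta$ in the YES case;
- $B_k\le1-1/e+3\eta$ in the NO case.

In both cases, $(1+3\eta)/r\le W_k\le\sigma^2\le(1+6\eta)/r$. So the YES instances have $(1-7\eta)r\le VR_k\le r$.

In the YES case $W_k\le\sigma^2-1+\eta$. In the NO case $W_k\ge\sigma^2-1+1/e-3\eta$. The ratio of these two bounds is at least

$$1+\frac{1/e-4\eta}{1+6\eta}\,r>1+(1/e-\zeta)r.$$

An algorithm with the stated guarantee would therefore distinguish the two cases. Letting $\eta\to0$ in the same bounds proves the claims about $B_k$ and $VR_k$. $\square$

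## 8. CONCLUSIONS

Among noise-tolerant notions and among monotone notions, the phenomenon identified by Ackerman and Ben-David has a single source. Near-optimal clustering is easy when only a few centers can be spared, and hard otherwise. That number can be estimated within a constant factor in polynomial time. For the variance ratio the phenomenon is reversed, and greedy selection achieves the optimal first-order guarantee.

The classification is exact for quasi-polynomial time. For polynomial time, our bounds leave the range between constant and logarithmic slack. The classification concerns approximation schemes, so it does not exclude algorithms whose error depends on the noise level. Our noise may also create outliers and use new dimensions. It would be interesting to classify the larger collection of notions that need only tolerate a small movement of each individual point.
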